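\documentclass[aip,preprint]{revtex4-1}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}

\title{Low-Pass Filtering Recovers Effective Dynamics with Optimal Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Time series are usually filtered before their equations are reconstructed. For periodically forced systems with a small parameter $\eps$, Kiran showed that a one-period moving average follows the first-order averaged equation up to $\cO(\eps^2)$, for times of order one. We prove that a low-pass filter that uses neither the vector field nor the period is an exact near-identity change of coordinates, even when the fast frequency depends on the state. The filtered equation is autonomous up to $\cO(\eps^{r+1})$ for $C^r$ systems. For analytic systems, suitable filter parameters give $\cO(e^{-\beta/\eps})$ for any $\beta$ below the analyticity width of the averaged orbits. No near-identity transformation has a better worst-case order or exponent. Sparse regression on the filtered data recovers the effective equation at the minimax rate.
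\end{abstract}

\maketitle

\begin{quotation}
A normal form is ordinarily computed from a known model, one order at a time. An experimenter has only a noisy signal, and removes its fast oscillations with a filter. We show that the second operation is as accurate as the first. A single linear filter performs all the steps of averaging that the smoothness of the system allows. Equation discovery on filtered data can therefore detect effective interactions that are absent from the first-order averaged equation.
\end{quotation}

\section{Introduction}

Filtering changes the equations that a signal satisfies, and hence the model that is recovered from it. Kiran \cite{kiran} related this change to averaging. For a periodically forced system observed with noise $\cO(\eps^2)$, the one-period moving average and its derivative stay $\cO(\eps^2)$ close to a first-order averaged trajectory and its derivative, for times $\cO(1)$. Under a restricted isometry condition, the averaged coefficients are recovered with error $\cO(\eps^2)$.

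This error has the size of the second-order normal form, which can contain new interactions \cite{nijholt}. Can filtering resolve such terms? Must the period be known? How does a filter compare with the best transformation computed from the equations?

When the equations are known, averaging can be carried to any finite order \cite{svm}. For analytic systems, Neishtadt \cite{neishtadt} obtained an exponentially small remainder, and Treschev \cite{treschev} related the exponent to the behavior of the averaged flow in complex time. Gelfreich and Vieiro \cite{gv} reached exponential accuracy with weighted sums of iterates of a near-identity map. For a flow, their construction requires samples taken at equal values of the fast phase.

Smooth averaging kernels are standard in multiscale computation \cite{et}. In equation discovery, Messenger, Burby and Bortz \cite{mbb} found numerically that weak-form regression identifies the leading-order averaged system without knowledge of the period. D\"onmez and Rink \cite{dr} proved error bounds for reconstructing first- and second-order resonant terms of oscillator networks. Their setting has several fast phases, which we do not treat.

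The existence of accurate normalizing transformations is thus classical. Our contribution is that a linear convolution of the slow variables \emph{is} such a transformation, with the optimal order and exponent. It does not use the phase, and the frequency may be unknown and state-dependent. We also determine which fixed filters reach a given order, and we prove matching upper and lower bounds for the recovered coefficients.

\section{Problem Setup}

We consider systems with one fast phase,
\begin{equation}\label{sys}
\dot x=\eps f(\theta,x),\qquad \dot\theta=\Omega(\theta,x),\qquad x\in\R^N,\quad\theta\in\R/2\pi\mathbb Z .
\end{equation}
Both $f$ and $\Omega$ may depend on $\eps$. Forcing with period $T$, as in Ref.~\onlinecite{kiran}, is the case $\Omega\equiv\omega=2\pi/T$. We observe a noisy version $x^\obs$ of $x$. Neither $\theta$ nor $\dot x$ is measured. For a kernel $K$ of integral one, the filtered signals are
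\begin{equation}
y(t)=\int K(s)\,x(t+s)\,ds,\qquad y^\obs(t)=\int K(s)\,x^\obs(t+s)\,ds .
\end{equation}

\subsection{Regression-based Reconstruction}

Let $\phi_1,\dots,\phi_J$ be a library of functions of $y$, and let $0=t_0<\dots<t_P=L/\eps$. We use the integral form of sparse regression \cite{sm}. For a fixed component $i$, set
\begin{equation}
\Psi_{kj}=\eps\int_0^{t_k}\phi_j(y^\obs(t))\,dt,\qquad Y_k=y_i^\obs(t_k)-y_i^\obs(0).
\end{equation}
The Basis Pursuit Denoising estimate is
\begin{equation}\label{bpdn}
\hat c\in\arg\min_{\tilde c\in\R^J}\|\tilde c\|_1\quad\text{subject to}\quad\|\Psi\tilde c-Y\|_\infty\le\mathrm{tol}.
\end{equation}
The recovered equation is $\dot z_i=\eps\sum_j\hat c_j\phi_j(z)$. Thus $\eps\hat c$ corresponds to the coefficient vector of Ref.~\onlinecite{kiran}.

\subsection{Averaging Theory}

Write $\av{\cdot}$ for the mean over $\theta$, and put $F=f/\Omega$ and $q=1/\Omega$. With the slow phase $\sigma=\eps\theta$ as independent variable, first-order averaging gives the following equations for the state $z$ and the slow time $\tau$:
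\begin{equation}\label{avg}
\frac{dz}{d\sigma}=\av F(z),\qquad\frac{d\tau}{d\sigma}=\av q(z).
\end{equation}
If $\Omega\equiv\omega$, the higher-order normal form \cite{svm} consists of the formal series $w=z+\sum_{j\ge1}\eps^jw_j(\theta,z)$ and $g=\sum_{j\ge0}\eps^jg_j(z)$ determined by
\begin{equation}\label{nf}
\omega\,\partial_\theta w+\eps\,(D_zw)\,g=\eps f(\theta,w),\qquad\av{w_j}=0 .
\end{equation}
Here $f$ itself is not expanded in $\eps$. For example, $g_0=\av f$, $\omega\partial_\theta w_1=f-g_0$ and $g_1=\av{(D_xf)w_1}$. By induction, $g_j(z)$ depends only on the $x$-derivatives of $f(\cdot,z)$ of order at most $j$.

\section{Main Results: An Informal Overview}

\subsection{Filtering as an Optimal Coordinate Transformation}

There is a near-identity map $\Phi_\theta$, the same for all trajectories, such that $y=\Phi_\theta(x)$ exactly. In these coordinates
\begin{equation}
\dot y=\eps G(y)+\cO(\eps\eta),\qquad
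\eta=\begin{cases}\cO(\eps^r)&\text{for $C^r$ systems},\\ \cO(e^{-\beta/\eps})&\text{for analytic systems}.\end{cases}
\end{equation}
If the solutions of Eq.~(\ref{avg}) extend to the strip $|\im\sigma|\le\alpha$, every $\beta<\alpha$ can be reached, and in general no $\beta>\alpha$ can. At noise level $\delta$, the filtered data follow a solution of $\dot z=\eps G(z)$ within $\cO(\delta+\eta)$ for times $\cO(1/\eps)$.

For periodic forcing, $G$ is the normal form $g$ to every available order. If one uses the one-period moving average instead, each pass of the filter gains exactly one power of $\eps$ in the worst case.

\subsection{Reconstruction of Effective Dynamics to All Orders}

If the library represents $G$ and is identifiable along the orbit, then $\eps\hat c$ has error $\cO(\eps\delta+\eps\eta)$. For $C^r$ systems, no estimator improves on $\eps\delta+\eps^{r+1}$. At the noise level $\delta=\cO(\eps^2)$ of Ref.~\onlinecite{kiran}, and for $r\ge2$, the error is $\cO(\eps^3)$ instead of $\cO(\eps^2)$.

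This result uses a record of length $\cO(1/\eps)$. A long record is natural here: on a window of length $\cO(1)$, every library function of $y$ is constant up to $\cO(\eps)$.

\section{Illustrative Example}

Consider two phase oscillators with modulated coupling,
\begin{equation}
\dot\varphi=\eps(1+\cos\omega t\,\sin\vartheta),\qquad
\dot\vartheta=\eps(\sqrt2+\sin\omega t\,\sin\varphi).
\end{equation}
The first-order average $g_0=(1,\sqrt2)$ is uncoupled. Equation~(\ref{nf}) gives $w_1=\omega^{-1}(\sin\theta\sin\vartheta,-\cos\theta\sin\varphi)$, so Theorem~\ref{t2} yields
\begin{equation}
\eps G=\eps(1,\sqrt2)+\frac{\eps^2}{2\omega}\,(-\sin\varphi\cos\vartheta,\ \cos\varphi\sin\vartheta)+\cO(\eps^3).
\end{equation}
An error bound of order $\eps^2$ cannot establish that the effective oscillators interact.

Take as library a basis of the trigonometric polynomials of degree at most $m\ge1$ in each angle. The limiting orbit is a segment with direction $(1,\sqrt2)$. Distinct Fourier modes have distinct frequencies along it, so the library is linearly independent there. With noise $\cO(\eps^2)$, Theorem~\ref{t3} recovers the coefficients $\pm\eps^2/(2\omega)$ with error $\cO(\eps^3)$. The filter needs only a lower bound on $\omega$.

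\section{Formal Statements}

All statements are for sufficiently small $\eps$, and $|\cdot|$ is the Euclidean norm. Unless stated otherwise, constants depend only on the filter and on the constants in the assumptions.

\subsection{Technical Assumptions}

\textbf{[A1]} The functions $f,\Omega$ and their $x$-derivatives up to order $r\ge1$ are continuous and bounded by $M$. Moreover, $\Omega\ge\omega_0>0$.

\textbf{[A2]} The signal $x^\obs$ is measurable, and $|x^\obs-x|\le\delta$ on $[-2\ell/\eps,(L+2\ell)/\eps]$, where $\ell,L>0$. For $0\le t\le L/\eps$, a ball of fixed radius about $x(t)$ lies in a given set $\mathcal Y\subseteq\R^N$. The choice $\mathcal Y=\R^N$ is allowed.

\textbf{[A3]} The kernel is of one of two types. A \emph{fixed kernel} is independent of $\eps$ and has compact support, bounded variation and integral one. The \emph{low-pass kernel} is
\begin{equation}\label{lp}
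K(s)=Z^{-1}\chi(\eps s)\,\kappa_\eps(s),\qquad\kappa_\eps(s)=\kappa(s)e^{-\gamma\eps s^2},\qquad\gamma>0 .
\end{equation}
Here $\hat\kappa(\xi)=\int\kappa(s)e^{i\xi s}ds$ is smooth, real and even, equals $1$ near $0$, and is supported in $[-\nu,\nu]$ with $\nu<\omega_0$. The smooth cutoff $\chi$ equals $1$ on $[-\ell,\ell]$ and is supported in $[-2\ell,2\ell]$. The constant $Z$ makes $\int K=1$.

\textbf{[A4]} (Used only for exponential estimates.) There are $\alpha,\rho>0$ with the following property. For each $y\in\mathcal Y$, the solution $z$ of Eq.~(\ref{avg}) with $z(0)=y$ extends holomorphically to $|\im\sigma|\le\alpha$. On the complex $\rho$-neighborhood of its image, $F$ and $q$ have continuous extensions that are holomorphic in $x$ and bounded by $M$.

A system on a bounded domain is reduced to [A1] by a cutoff away from the observed orbit. A right-hand side that is $C^{r+1}$ in $(t,x,\eps)$ and vanishes at $\eps=0$ gives [A1], so the $C^2$ setting of Ref.~\onlinecite{kiran} corresponds to $r=1$. Samples with spacing $\Delta t$ can be interpolated linearly, which adds at most $\eps M\Delta t$ to $\delta$. Gaussian windowing as in Eq.~(\ref{lp}) is borrowed from sampling theory \cite{qian}.

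\subsection{Filtering as an Optimal Coordinate Transformation}

\begin{theorem}\label{t1}
Assume [A1] and [A3].
\begin{enumerate}
\item There are homeomorphisms $\Phi_\theta$ of $\R^N$ and a vector field $V(\theta,y)$, continuous and periodic in $\theta$, such that every solution of Eq.~(\ref{sys}) satisfies, for all $t$,
\begin{equation}
y(t)=\Phi_{\theta(t)}(x(t)),\qquad\dot y(t)=\eps V(\theta(t),y(t)).
\end{equation}
The supremum and the Lipschitz constant of $\Phi_\theta-\mathrm{id}$ are $\cO(\eps)$, and those of $V(\theta,\cdot)$ are $\cO(1)$. We define
\begin{equation}
G=\av V,\qquad\eta=\sup_{\theta,\ y\in\mathcal Y}|V(\theta,y)-G(y)|.
\end{equation}
\item For the low-pass kernel, $\eta\le C\eps^r$ and $G=\av F/\av q+\cO(\eps)$.
\item For the low-pass kernel under [A4], $\eta\le Ce^{-\beta/\eps}$ for some $\beta>0$. This bound holds for any prescribed $\beta\in(0,\alpha)$ if
\begin{equation}\label{param}
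\nu M\alpha+\gamma M^2\alpha^2<\alpha-\beta,\qquad\gamma\ell^2\ge\alpha .
\end{equation}
\item Assume [A2], and let $\dot z=\eps G(z)$ with $z(0)=y^\obs(0)$. On $[0,L/\eps]$,
\begin{equation}
|y^\obs(t)-z(t)|\le C(\delta+\eps\eta t),\qquad|\dot y^\obs(t)-\dot z(t)|\le C(\delta+\eps\eta),
\end{equation}
and $|y^\obs-x|+|\dot y^\obs-\dot x|\le C(\eps+\delta)$. The bounds on derivatives hold almost everywhere.
\end{enumerate}
\end{theorem}

For periodic forcing, we can identify $G$ and classify the fixed kernels. The condition that appears is the Strang--Fix condition of approximation theory \cite{sf}.

\begin{theorem}\label{t2}
Let $\Omega\equiv\omega$.
\begin{enumerate}
\item Under [A1], the low-pass kernel gives $G=\sum_{j<r}\eps^jg_j+\cO(\eps^r)$, uniformly on $\R^N$.
\item A fixed kernel gives $\eta=\cO(\eps^r)$ for every system satisfying [A1] if and only if $\hat K$ has a zero of order at least $r$ at $k\omega$ for every integer $k\ne0$.
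\end{enumerate}
\end{theorem}

The one-period moving average applied $m$ times has $\hat K(\xi)=\big(\sin(\xi T/2)/(\xi T/2)\big)^m$. It therefore reaches order $m$ and no higher order. Taking $m=r=1$, $\delta=\cO(\eps^2)$ and $t=\cO(1)$ in Theorem~\ref{t1}(4) gives the estimates of Theorem~1 of Ref.~\onlinecite{kiran}.

\subsection{Reconstruction of Effective Dynamics to All Orders}

\begin{theorem}\label{t3}
Assume [A1]--[A3]. As $\eps\to0$, let $\delta\to0$, $\eps\max_k(t_{k+1}-t_k)\to0$, and $x(\tau/\eps)\to\zeta(\tau)$ uniformly on $[0,L]$. Let the library be fixed and Lipschitz on $\mathcal Y$. Suppose that
\begin{equation}
\Big|G_i-\sum_jc_j\phi_j\Big|\le\mu\quad\text{on }\mathcal Y,
\end{equation}
where $c=c(\eps)$ is bounded and supported in a fixed set $S$. Suppose also that
\begin{equation}\label{nsp}
v\ne0\ \text{ and }\ \sum_jv_j\,\phi_j\circ\zeta\equiv0\quad\Longrightarrow\quad\|v_S\|_1<\|v_{S^c}\|_1 .
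\end{equation}
Then there are constants $C_0,C$, depending also on the library, $\zeta$, $S$ and the bound on $c$, such that for $\mathrm{tol}\ge C_0(\delta+\eta+\mu)$ every solution of Eq.~(\ref{bpdn}) satisfies
\begin{equation}
\|\hat c-c\|_1\le C\,\mathrm{tol}.
\end{equation}
\end{theorem}

By Theorem~\ref{t1}, the limit $\zeta$ exists whenever $x(0)$ converges and $f,\Omega$ converge uniformly. Condition (\ref{nsp}) is the null space property \cite{fr} along $\zeta$. It holds if the library is linearly independent along $\zeta$. It also follows from the restricted isometry condition of Ref.~\onlinecite{candes} at any finite set of points of $\zeta$.

To see that the rates are optimal, let $\eps=1/n$ with $n\in\mathbb N$, and consider
\begin{equation}\label{res}
\dot\varphi=\eps,\qquad\dot\vartheta=\eps d\cos(n\varphi-\theta),\qquad\dot\theta=1 .
\end{equation}
Resonance with a high harmonic is the classical obstruction to averaging; cf.\ Ref.~\onlinecite{neishtadt}. For $d=\eps^r$, this system satisfies [A1] uniformly in $n$. For $d=e^{-\alpha_+/\eps}$ with any $\alpha_+>\alpha$, it also satisfies [A4], with $\rho=\alpha_+-\alpha$.

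\begin{theorem}\label{t4}
Let $d$ take either of these values.
\begin{enumerate}
\item Let $\Phi_\theta$ be any family of maps of $\R^2$, continuous and periodic in $\theta$, such that $\Phi_\theta-\mathrm{id}$ is $2\pi$-periodic in $\varphi$ and $\frac12$-Lipschitz. Let $G$ be any $\Lambda$-Lipschitz vector field. Suppose that, for every solution of Eq.~(\ref{res}), $y=\Phi_\theta(x)$ is absolutely continuous and $|\dot y-\eps G(y)|\le\eps\eta$. Then $\eta\ge\frac12e^{-2\pi\Lambda}d$.
\item Let $\delta\le1$ and $L_1=1+L+2\ell$. Consider Eq.~(\ref{res}) and the system with $f\equiv(1,d+\delta/L_1)$, $\Omega\equiv1$. In both, the field $G$ of Theorem~\ref{t1} is constant. Every estimator of $G$ from data satisfying [A2] has worst-case error at least $\frac12(d+\delta/L_1)$ over these two systems. This remains true if $\dot x$ is also observed with accuracy $\delta$.
\end{enumerate}
\end{theorem}

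\section{Conclusion}

For systems with one fast phase, a linear filter attains the same worst-case order and exponent as the best normalizing transformation computed from the equations. When the library represents the effective field and is identifiable along the orbit, recovery is limited only by the noise and by the remainder of averaging. Neither limit can be removed. With several fast phases, combination frequencies enter the pass band of the filter, and our proofs do not cover that case.

\appendix

\section{Proof of Theorem 1}

For both types of kernel and every $n\ge0$,
\begin{equation}\label{mom}
\int(1+|s|)^n\big(|K(s)|\,ds+|dK(s)|\big)\le C_n .
\end{equation}
Let $v$ be continuous and periodic, with angular frequency larger than $\nu$ and mean $\bar v$. For all $j,n\ge0$, the low-pass kernel satisfies
\begin{equation}\label{kill}
\int K(s)s^jv(s)\,ds=\mathbf 1_{j=0}\,\bar v+\cO(\eps^n\|v\|_\infty).
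\end{equation}
Indeed, with $\kappa$ in place of $K$ there is no error term, by the conditions on $\hat\kappa$ and the density of trigonometric polynomials. It remains to insert
\[
\chi(\eps s)e^{-\gamma\eps s^2}=\sum_{m<n}\frac{(-\gamma\eps s^2)^m}{m!}+\cO\big(\eps^n(1+|s|)^{2n}\big).
\]
The case $v=1$, $j=0$ of this computation gives $Z=1+\cO(\eps^n)$.

\subsection{Proof of Theorem 1, items (1) and (4)}

Let $(\theta(s),x(s))$ be the solution starting at $(\theta_0,a)$. In terms of $u=\theta-\theta_0$,
\begin{equation}\label{phase}
\frac{dX}{du}=\eps F(\theta_0+u,X),\qquad\frac{ds}{du}=q(\theta_0+u,X),\qquad X(u)=x(s(u)).
\end{equation}
Let $\tilde x$ start at $(\theta_0,\tilde a)$ and solve a second system $(\tilde f,\tilde\Omega)$ satisfying [A1]. Fix $|s|\le2\ell/\eps$. Let $\Delta(s)$ be the maximum of $|f-\tilde f|+|\Omega-\tilde\Omega|$ along the first solution between times $0$ and $s$, and put $D=|a-\tilde a|+\Delta(s)$.

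At $u=u(s)$ we have $|u|\le M|s|\le C/\eps$. Gronwall's inequality in Eq.~(\ref{phase}) gives $|X-\tilde X|\le CD$ between $0$ and $u$. Integrating Eq.~(\ref{phase}) then gives
\[
|(X(u)-a)-(\tilde X(u)-\tilde a)|\le C\eps|s|D,\qquad|s-\tilde s(u)|\le C|s|D .
\]
Since $\tilde x$ has speed $\cO(\eps)$, it follows that
\begin{equation}\label{comp}
|(x(s)-a)-(\tilde x(s)-\tilde a)|\le C\eps|s|\,\big(|a-\tilde a|+\Delta(s)\big).
\end{equation}

Define
\begin{equation}\label{PhiW}
\begin{split}
\Phi_{\theta_0}(a)&=a+\int(x(s)-a)K(s)\,ds,\\
W_{\theta_0}(a)&=\int f(\theta(s),x(s))K(s)\,ds=-\frac1\eps\int(x(s)-a)\,dK(s).
\end{split}
\end{equation}
Both maps are continuous in $(\theta_0,a)$ and periodic in $\theta_0$. We use $|x(s)-a|\le\eps M|s|$, Eq.~(\ref{mom}), and Eq.~(\ref{comp}) with $\Delta=0$. They show that $\Phi_\theta-\mathrm{id}$ and $\eps W_\theta$ have supremum and Lipschitz constant $\cO(\eps)$. Hence $\Phi_\theta$ has a Lipschitz inverse, continuous in $\theta$. By definition, $y=\Phi_\theta(x)$ and $\dot y=\eps W_\theta(x)$. This proves item (1), with $V(\theta,\cdot)=W_\theta\circ\Phi_\theta^{-1}$.

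Under [A2], we have $y(t)\in\mathcal Y$ on $[0,L/\eps]$, so $|\dot y-\eps G(y)|\le\eps\eta$. Equation~(\ref{mom}) gives $|y^\obs-y|+|\dot y^\obs-\dot y|\le C\delta$ almost everywhere. Gronwall's inequality yields $|y-z|\le C(\delta+\eps\eta t)$, and $|\dot y-\dot z|\le\eps\eta+C\eps|y-z|$. Finally, $y-x$, $\dot y$ and $\dot x$ are $\cO(\eps)$. This proves item (4). $\square$

\subsection{A Pointwise Estimate}

Let $0<\alpha'<\alpha$ and $\lambda>0$. Let $Q\subset\mathbb C$ be the closed hexagon with vertices $\pm i\alpha$ and $\pm\lambda\pm i\alpha'$.

\begin{proposition}\label{prop}
Assume [A1] and use the low-pass kernel. Fix $y\in\R^N$. Suppose that the solution $(z,\tau)$ of Eq.~(\ref{avg}) with initial value $(y,0)$ is holomorphic on $Q$. Suppose that $F,q$ extend as in [A4] to the $\rho$-neighborhood of $z(Q)$. Put
\begin{equation}
E(\sigma)=|\im\sigma|-\nu|\im\tau(\sigma)|+\gamma\re\big(\tau(\sigma)^2\big),\qquad
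\beta_*=\min\Big\{\gamma\ell^2,\ \min_{\partial Q}E\Big\}.
\end{equation}
Then $|V(\theta_0,y)-V(\theta_1,y)|\le C\eps^{-1}e^{-\beta_*/\eps}$ for all $\theta_0,\theta_1$. The constant and the threshold for $\eps$ may depend on $Q$ and $\rho$, but not on $y$.
\end{proposition}

We construct one family of exact solutions that serves all initial phases, and then filter this family. Step~1 uses a standard device from the theory of exponentially small splitting: Fourier modes are integrated from the top or bottom of a complex domain (see, e.g., Ref.~\onlinecite{bfgs}).

\emph{Step 1: an integration operator.} Let $\mathcal B$ be the space of continuous functions $h(\theta,\sigma)$ on $(\R/2\pi\mathbb Z)\times Q$ that are holomorphic inside $Q$ and satisfy $h(\theta,\bar\sigma)=\overline{h(\theta,\sigma)}$. We use the supremum norm, and write $h_k(\sigma)$ for the Fourier coefficients in $\theta$. Integrating along straight segments, set
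\[
\mathcal Sh=\sum_{k\ne0}e^{ik\theta}\int_{i\alpha\sgn k}^{\sigma}e^{ik(\xi-\sigma)/\eps}h_k(\xi)\,d\xi,\qquad
\mathcal Jh=\int_0^\sigma h_0(\xi)\,d\xi+\mathcal Sh .
\]
On the segments in $\mathcal S$, we have $\sgn(k)\im(\xi-\sigma)\ge c_0|\xi-\sigma|$, with $c_0=c_0(Q)>0$. By the Cauchy--Schwarz and Bessel inequalities, the absolute values of the terms with $k\ge m\ge1$ sum to at most
\[
\|h\|\int_0^\infty e^{-(m-1)c_0t/\eps}\big(e^{2c_0t/\eps}-1\big)^{-1/2}dt .
\]
This equals $\pi\eps\|h\|/(2c_0)$ for $m=1$, and it tends to zero as $m\to\infty$. The same bound holds for $k\le-m$. The series therefore converges uniformly, and conjugation exchanges the terms $k$ and $-k$. Thus $\mathcal S$ and $\mathcal J$ map $\mathcal B$ to itself, and
\begin{equation}\label{J}
\|\mathcal Sh\|\le C\eps\|h\|,\qquad|\mathcal Jh(\theta,\sigma)|\le(|\sigma|+C\eps)\|h\| .
\end{equation}
For real $\theta_*$ and real $u$ with $|\eps u|\le\lambda$,
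\begin{equation}\label{char}
\frac d{du}\,\mathcal Jh(\theta_*+u,\eps u)=\eps h(\theta_*+u,\eps u).
\end{equation}
For each Fourier mode, this follows by differentiation. The integrated identity passes to general $h$ through Fej\'er means.

\emph{Step 2: exact solutions.} For real $p$ near $y$, we solve
\begin{equation}\label{fix}
U=p+\mathcal J[F(\theta,U)],\qquad\text{and set}\qquad\mathcal T=\mathcal J[q(\theta,U)].
\end{equation}
The $\rho$-neighborhood of $z(Q)$ is connected and symmetric under conjugation, so $F$ and $q$ commute with conjugation there. By Cauchy's estimate, they are Lipschitz with constant $\Lambda=2M/\rho$ on each ball of radius $\rho/2$ about $z(\sigma)$.

Use the equivalent norm $\|h\|_*=\sup e^{-4\Lambda|\sigma|}|h|$. Take a closed $\|\cdot\|_*$-ball about $z$, of fixed radius, that is contained in $\{\|U-z\|\le\rho/2\}$. On this ball, the map $U\mapsto p+\mathcal J[F(\theta,U)]$ has Lipschitz constant at most $\frac14+C\eps\le\frac12$. It moves $z$ by $p-y+\cO(\eps)$. For $p$ in a fixed neighborhood of $y$, it therefore has a fixed point $U(\theta,\sigma;p)$, and
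\begin{equation}\label{U}
\|U-z\|+\|\mathcal T-\tau\|\le C(|p-y|+\eps),\qquad\|U(\cdot\,;p)-U(\cdot\,;p')\|\le C|p-p'| .
\end{equation}
Both $U$ and $\mathcal T$ are real for real $\sigma$. By Eq.~(\ref{char}), for every $\theta_*$ the formulas
\begin{equation}\label{curve}
\theta=\theta_*+u,\qquad x=U(\theta,\eps u;p),\qquad s=\mathcal T(\theta,\eps u;p)/\eps,\qquad|u|\le\lambda/\eps,
\end{equation}
give $dx/du=\eps F$ and $ds/du=q>0$. They parametrize a solution of Eq.~(\ref{sys}) with time $s$.

\emph{Step 3: matching the initial condition.} Fix $\theta_0$ and let $a=\Phi_{\theta_0}^{-1}(y)=y+\cO(\eps)$. We seek real $p,\sigma_0$ with
\begin{equation}\label{match}
U(\theta_0,\sigma_0;p)=a,\qquad\mathcal T(\theta_0,\sigma_0;p)=0 .
\end{equation}
Let $b=\av q(y)\ge1/M$. Equations~(\ref{J}) and (\ref{fix}) give
\[
|U-p|\le C(|\sigma|+\eps),\qquad|\mathcal T-b\sigma|\le C\eps+C|\sigma|\,(|p-y|+|\sigma|+\eps).
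\]
Choose $C_1$ large, and then $C_2$ large. For small $\eps$, the continuous map $(p,\sigma)\mapsto(a-U+p,\ \sigma-\mathcal T/b)$, evaluated at $\theta_0$, sends the real set $\{|p-y|\le C_2\eps,\ |\sigma|\le C_1\eps\}$ into itself. Brouwer's theorem gives a solution of Eq.~(\ref{match}).

With $\theta_*=\theta_0-\sigma_0/\eps$, Eq.~(\ref{curve}) is the solution passing through $(\theta_0,a)$ at $s=0$. From now on $|p-y|\le C_2\eps$, so that $\mathcal T=\tau+\cO(\eps)$ on $Q$.

\emph{Step 4: filtering.} By Eq.~(\ref{PhiW}),
\[
\big(y-p,\ V(\theta_0,y)\big)=\int K(s)\,\big(x(s)-p,\ f(\theta(s),x(s))\big)\,ds .
\]
The curve (\ref{curve}) covers a time interval $I\ni0$ with endpoints $\tau(\pm\lambda)/\eps+\cO(1)$. On $I\cap[-\ell/\eps,\ell/\eps]$, we have $K=\kappa_\eps/Z$. Outside this set, $e^{-\gamma\eps s^2}\le Ce^{-\beta_*/\eps}$, because $E(\pm\lambda)=\gamma\tau(\pm\lambda)^2$. Also, $(1+|s|)\kappa(s)$ is integrable. We may thus replace $K$ by $\mathbf 1_I\kappa_\eps/Z$ and change variables from $s$ to $u$:
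\begin{equation}\label{H}
\big(y-p,\ V(\theta_0,y)\big)=\int_{-\lambda/\eps}^{\lambda/\eps}H(\theta_*+u,\eps u;p)\,du+\cO(e^{-\beta_*/\eps}),
\end{equation}
where
\[
H=Z^{-1}\kappa_\eps(\mathcal T/\eps)\,\big((U-p)\,q(\theta,U),\ F(\theta,U)\big).
\]
The function $\kappa$ is entire, with $|\kappa(s)|\le Ce^{\nu|\im s|}$. Since $\mathcal T=\tau+\cO(\eps)$ and $\tau$ is bounded on $Q$, we obtain
\[
\sup_\theta|H(\theta,\sigma;p)|\;e^{-|\im\sigma|/\eps}\le Ce^{-E(\sigma)/\eps}.
\]

The $k$th Fourier mode of $H$ contributes $\eps^{-1}e^{ik\theta_*}\int_{-\lambda}^\lambda H_k(\sigma)e^{ik\sigma/\eps}d\sigma$ to Eq.~(\ref{H}). Move the contour to the upper half of $\partial Q$ for $k>0$, and to the lower half for $k<0$. By the Cauchy--Schwarz and Bessel inequalities, the absolute values of the contributions with $k\ne0$ sum to at most
\[
\frac C\eps\int_{\partial Q}e^{-E(\sigma)/\eps}\big(1-e^{-2|\im\sigma|/\eps}\big)^{-1/2}|d\sigma|\le\frac C\eps\,e^{-\beta_*/\eps}.
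\]
The singularities at $\pm\lambda$ are integrable, uniformly for $\eps\le1$. Fej\'er means justify the summation over modes. Therefore
\begin{equation}\label{AB}
y=p+A(p)+\cO(\eps^{-1}e^{-\beta_*/\eps}),\qquad V(\theta_0,y)=B(p)+\cO(\eps^{-1}e^{-\beta_*/\eps}),
\end{equation}
where $(A,B)(p)=\int_{-\lambda/\eps}^{\lambda/\eps}\av H(\eps u;p)\,du$. The functions $A$ and $B$ do not depend on $\theta_0$.

\emph{Step 5: comparing two phases.} Let $\sigma=\eps u$ be real. By Eqs.~(\ref{J}) and (\ref{U}), the functions $U-p$ and $\mathcal T$ are $\cO(\eps(1+|u|))$, and so are their Lipschitz constants in $p$. Since $q\ge1/M$ at real points, $\sgn(u)\,\mathcal T/\eps\ge|u|/M-C$.

The functions $\kappa_\eps$ and $\kappa_\eps'$ decay faster than every power on $\R$, uniformly in $\eps$. Hence $\kappa_\eps(\mathcal T/\eps)$ and its Lipschitz constant in $p$ are $\cO((1+|u|)^{-3})$. Integration shows that $A$ is $C\eps$-Lipschitz and $B$ is $C$-Lipschitz.

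Let $p_0,p_1$ be the parameters given by Step~3 for $\theta_0,\theta_1$. The first relation in Eq.~(\ref{AB}) gives $|p_0-p_1|\le C\eps^{-1}e^{-\beta_*/\eps}$. The second relation then proves the proposition. $\square$

\subsection{Proof of Theorem 1, item (3)}\label{sec:an}

For the first assertion, we use only that $F,q$ are holomorphic and bounded on a complex ball of fixed radius about $y$. Apply Proposition~\ref{prop} to the hexagon with vertices $\pm i\alpha_1$ and $\pm\alpha_1\pm i\alpha_1/2$. For a small fixed $\alpha_1$, its hypotheses hold by Cauchy's existence theorem, with a smaller $\rho$.

On this hexagon, $|d\tau/d\sigma-b|\le C\alpha_1$, where $1/M\le b\le1/\omega_0$. Since $\tau$ is real on the real axis,
\[
|\tau|\ge\frac{|\sigma|}{2M},\qquad|\im\tau|\le(\omega_0^{-1}+C\alpha_1)|\im\sigma| .
\]
Now use $\re(\tau^2)=|\tau|^2-2(\im\tau)^2$ and $\nu<\omega_0$. For small $\alpha_1$, we get $E\ge\gamma|\tau|^2\ge\gamma\alpha_1^2/(16M^2)$ on the boundary. Thus $\beta_*$ has a positive lower bound independent of $y$.

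For the second assertion, Eq.~(\ref{param}) lets us choose $\alpha'<\alpha$ with
\[
\beta':=\alpha'-\nu M\alpha-\gamma M^2\alpha^2>\beta .
\]
On the strip, $|\im\tau|\le M\alpha$ and $|\re\tau|\ge|\re\sigma|/M-M\alpha$. Choose $\lambda$ so large that $\gamma(\re\tau)^2\ge\alpha$ on the vertical edges of $Q$. On the other edges, $|\im\sigma|\ge\alpha'$. In both cases $E\ge\beta'$. Since also $\gamma\ell^2\ge\beta'$, the proposition gives $\eta\le C\eps^{-1}e^{-\beta'/\eps}\le Ce^{-\beta/\eps}$. $\square$

\subsection{Proof of Theorem 1, item (2)}

Fix $y$. Let $\Pi f$ be the Taylor polynomial of $f(\theta,\cdot)$ at $y$ of degree $r-1$. With a smooth cutoff $\chi_0$ equal to $1$ near $0$, set
\[
\tilde f(\theta,x)=f(\theta,y)+\chi_0(x-y)\big(\Pi f(\theta,x)-f(\theta,y)\big),
\]
and define $\tilde\Omega$ in the same way. Choose the support of $\chi_0$ so small, independently of $y$ and $\eps$, that $\tilde\Omega\ge(\omega_0+\nu)/2>\nu$. The new system has bounded $x$-derivatives of all orders, and
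\[
|f-\tilde f|+|\Omega-\tilde\Omega|\le C|x-y|^r .
\]

Start both systems at $a=\Phi_\theta^{-1}(y)$. Then $\Delta(s)\le C\eps^r(1+|s|)^r$. Equations~(\ref{mom}), (\ref{comp}) and (\ref{PhiW}) give $\tilde\Phi_\theta(a)=y+\cO(\eps^{r+1})$ and $\tilde W_\theta(a)=W_\theta(a)+\cO(\eps^r)$. Since $\tilde V$ is Lipschitz,
\begin{equation}\label{taylor}
V(\theta,y)=\tilde V(\theta,y)+\cO(\eps^r).
\end{equation}
Near $y$, the functions $\tilde f,\tilde\Omega$ are polynomials in $x$ with bounded coefficients. Hence $\tilde F,\tilde q$ are holomorphic and bounded on a complex ball of fixed radius. By the first argument of the preceding subsection, the variation of $\tilde V(\theta,y)$ in $\theta$ is exponentially small. This gives $\eta\le C\eps^r$.

For the leading term, apply Eq.~(\ref{taylor}) with $r=1$. Then $\tilde V=\int K(s)f(\theta(s),y)\,ds$, where $\dot\theta=\Omega(\theta,y)$. The function $f(\theta(s),y)$ has angular frequency $1/\av q(y)\ge\omega_0$ and time mean $\av F(y)/\av q(y)$. Equation~(\ref{kill}) completes the proof. $\square$

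\section{Proof of Theorem 2}

Fix $y$. By Eq.~(\ref{taylor}), which holds for both types of kernel, we may replace $f$ by $\tilde f$. This leaves $g_j(y)$ unchanged for $j<r$. We may thus assume that all $x$-derivatives of $f$ are bounded.

Truncate $w$ after order $\eps^r$ and $g$ after order $\eps^{r-1}$. Then Eq.~(\ref{nf}) holds up to $\cO(\eps^{r+1})$. Taking its mean gives $\av{f(\theta,w)}=g+\cO(\eps^r)$.

Fix $\theta_0$, and choose $p$ with $w(\theta_0,p)=\Phi_{\theta_0}^{-1}(y)$. This is possible because $w(\theta_0,\cdot)-\mathrm{id}$ is $C\eps$-Lipschitz. Let $dz/d\tau=g(z)$ with $z(0)=p$. By Gronwall's inequality,
\[
x(s)=w(\theta_0+\omega s,z(\eps s))+\cO(\eps^r),\qquad|s|\le2\ell/\eps .
\]
With $h(\theta,\tau)=\big(w(\theta,z(\tau))-p,\ f(\theta,w(\theta,z(\tau)))\big)$, it follows that
\[
\big(y-p,\ V(\theta_0,y)\big)=\int K(s)\,h(\theta_0+\omega s,\eps s)\,ds+\cO(\eps^r).
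\]

Expand $h-\av h$ in $\tau$ to degree $r-1$. By Eq.~(\ref{mom}), the remainder contributes $\cO(\eps^r)$. Every other term has the form $\eps^j\int K(s)s^jv(s)\,ds$, where $j<r$ and $v$ is continuous, $T$-periodic and of mean zero. For the low-pass kernel, these terms are $\cO(\eps^r)$ by Eq.~(\ref{kill}). For a fixed kernel with the stated zeros, they vanish by the density of trigonometric polynomials. Therefore
\begin{equation}\label{mean}
\big(y-p,\ V(\theta_0,y)\big)=\int K(s)\,\big(z(\eps s)-p,\ g(z(\eps s))\big)\,ds+\cO(\eps^r).
\end{equation}

For the low-pass kernel, a second Taylor expansion and Eq.~(\ref{kill}) show that the right-hand side is $(0,g(p))+\cO(\eps^r)$. Thus $V(\theta_0,y)=g(y)+\cO(\eps^r)$, which proves item (1).

For a fixed kernel, the two components of the integral in Eq.~(\ref{mean}) are functions of $p$ alone, with Lipschitz constants $C\eps$ and $C$. Comparing two phases as in Step~5 gives $\eta=\cO(\eps^r)$.

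For the converse, take $x=(\varphi,\vartheta)$ and $f=(1,\cos(\varphi+k\theta))$ with $k\ne0$. Then $V_1=1$ and
\[
V_2(\theta,y)=\re\big(\hat K(k\omega+\eps)e^{i(\varphi+k\theta)}\big),\qquad\varphi=y_1-\eps\int sK(s)\,ds .
\]
Hence $\eta=|\hat K(k\omega+\eps)|$. This is $\cO(\eps^r)$ only if $\hat K$ vanishes to order at least $r$ at $k\omega$. $\square$

\section{Proof of Theorem 3}

For small $\eps$, both $y$ and $y^\obs$ stay in $\mathcal Y$. Integrate $\dot y_i=\eps V_i$ from $0$ to $t_k$, and use $|y^\obs-y|\le C\delta$ and $\eps t_k\le L$. This gives
\[
\|\Psi c-Y\|_\infty\le C_0(\delta+\eta+\mu).
\]
Thus $c$ is feasible. The vector $v=\hat c-c$ satisfies $\|\Psi v\|_\infty\le2\,\mathrm{tol}$. Since $\|\hat c\|_1\le\|c\|_1$, it lies in the closed cone $\mathcal C=\{v:\|v_{S^c}\|_1\le\|v_S\|_1\}$.

Consider the seminorm
\[
\mathcal N(v)=\max_{0\le\tau\le L}\Big|\int_0^\tau\sum_jv_j\phi_j(\zeta(\tau'))\,d\tau'\Big| .
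\]
By Eq.~(\ref{nsp}), it is positive on $\mathcal C\setminus\{0\}$. By compactness, $\mathcal N(v)\ge m_0\|v\|_1$ on $\mathcal C$ for some $m_0>0$.

We have $y^\obs(\tau/\eps)\to\zeta(\tau)$ uniformly, and the mesh of the points $\eps t_k$ tends to zero. Hence $\|\Psi v\|_\infty\to\mathcal N(v)$ uniformly on $\|v\|_1=1$. For small $\eps$, we conclude that $\frac12m_0\|\hat c-c\|_1\le2\,\mathrm{tol}$. $\square$

\section{Proof of Theorem 4}

The quantity $\psi=n\varphi-\theta$ is conserved by Eq.~(\ref{res}). During the time $2\pi/\eps$, the phase advances by $2\pi n$ and $x$ advances by $(2\pi,2\pi d\cos\psi)$.

\emph{Item (1).} The point $a(\theta)=\Phi_\theta^{-1}(0)$ is continuous and periodic in $\theta$. Therefore $na_1(\theta)-\theta$ takes every value modulo $2\pi$. We can thus choose two solutions with $y(0)=0$, one with $\cos\psi=1$ and one with $\cos\psi=-1$.

By the assumptions on $\Phi_\theta$, their values $y(2\pi/\eps)$ lie within $\pi d$ of $(2\pi,2\pi d)$ and $(2\pi,-2\pi d)$, respectively. These values are at least $2\pi d$ apart. By Gronwall's inequality, they are at most $4\pi\eta e^{2\pi\Lambda}$ apart. This proves the bound.

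\emph{Item (2).} For Eq.~(\ref{res}), conservation of $\psi$ gives $V=(1,d\cos(n\varphi-\theta))$, with $\varphi=y_1-\eps\int sK(s)\,ds$. Hence $G=(1,0)$. For the constant system, $G=(1,d+\delta/L_1)$.

The solutions starting at $\theta=0$, $x=0$ are
\[
x(t)=\eps t\,(1,d)\qquad\text{and}\qquad x(t)=\eps t\,(1,d+\delta/L_1).
\]
On the record in [A2], they differ by at most $\delta$, and so do their derivatives. The first curve is therefore admissible data for both systems. On these data, any estimator misses one of the two values of $G$ by at least half their distance. $\square$

\end{document}
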